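# A SHORT PROOF OF THE WANG-WANG THEOREM ON MODIFIED MANN ITERATIONS IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of H.-X. Wang and L. Wang for modified Mann iterations of an asymptotically nonexpansive self-mapping $T$ of a bounded closed convex set in a uniformly smooth Banach space. The iterates $x_n$ are shown directly to form a Cauchy sequence, and the only fixed point theorem used is the contraction principle. The proof needs fewer hypotheses than the original: both control sequences tend to zero, the weights of the anchor have infinite sum, the constants $k_n$ of $T$ satisfy $\sum(k_n-1)<\infty$, and $\|T^{n+1}x_n-T^nx_n\|\to0$.

2020 Mathematics Subject Classification: Primary 47H09; Secondary 47J26, 46B20.

Keywords and phrases: modified Mann iteration, asymptotically nonexpansive mapping, Banach limit, nonexpansive retraction, uniform smoothness.

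## 1. Introduction

Throughout, $E$ is a real Banach space and $K\subset E$ is nonempty, closed and convex. Following Goebel and Kirk [5], we call $T:K\to K$ *asymptotically nonexpansive with sequence* $\{k_n\}\subset[1,\infty)$ when $k_n\to1$ and

$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in K,\ n\ge1. \tag{1.1}$$

The *nonexpansive* mappings are those for which one can take $k_n=1$. The set of fixed points of $T$ is written $F(T)$.

Mann's iteration for a nonexpansive mapping can fail to converge in norm. Kim and Xu [7] obtained norm convergence in uniformly smooth spaces, for suitable parameters, by averaging each Mann step with an anchor $u\in K$. Wang and Wang [12] studied the corresponding scheme for asymptotically nonexpansive mappings: $x_1\in K$ and

$$y_n=\alpha_nx_n+(1-\alpha_n)T^nx_n,\qquad x_{n+1}=\beta_nu+(1-\beta_n)y_n,\qquad n\ge1. \tag{1.2}$$

Their main result is the following.

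**Theorem WW** [12, Theorem 3.2]. *Suppose that $E$ is uniformly smooth, $K$ is bounded, and $T:K\to K$ is asymptotically nonexpansive with sequence $\{k_n\}$ and satisfies $\|T^{n+1}x-T^nx\|\to0$ for every $x\in K$. Let $\{x_n\}$ be given by* (1.2) *with $\alpha_n,\beta_n\in(0,1)$, and assume that*

(1) $\alpha_n\to0$, $\beta_n\to0$ *and* $\sum\beta_n=\infty$;

(2) *the series* $\sum(k_n-1)$, $\sum|\alpha_{n+1}-\alpha_n|$ *and* $\sum|\beta_{n+1}-\beta_n|$ *converge*;

(3) $\|T^{n+1}x_n-T^nx_n\|/\beta_{n+1}\to0$.

*Then $\{x_n\}$ converges in norm to a point of $F(T)$.*

The argument in [12] takes the usual route to such results, which goes back to Reich [9]; see also Chidume, Li and Udomene [3]. It first obtains $\|x_n-Tx_n\|\to0$ from a recursion for $\|x_{n+1}-x_n\|$. It then quotes the theorem of Lim and Xu [8] on the convergence of an implicit sequence, which in turn depends on a fixed point theorem for spaces with uniform normal structure. Finally it compares the two sequences through an interchange of limits.

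In this paper, we replace these three steps. By repeatedly averaging orbits, we construct a nonexpansive retraction $R:K\to F(T)$ that does not increase, asymptotically, the distance to any approximate fixed point sequence. For a single small $t>0$, we take the point $p\in F(T)$ with $p=R((1-t)p+tu)$. One convexity estimate shows that a whole tail of $\{x_n\}$ lies close to $p$, so $\{x_n\}$ is Cauchy. No auxiliary path has to be shown to converge. The resulting Theorem 3.2 contains Theorem WW. It omits the asymptotic regularity of $T$ and the two bounded variation conditions, and it omits the denominator in (3).

Several ingredients come from earlier work. Iteration of the invariant mean of an orbit was used in Hilbert spaces by Ishihara and Takahashi [6], and Wiśnicki [13] obtained retractions in this way. Lemma 2.3 below carries their method over to our setting. It is a mean-square substitute for uniform normal structure as used in [2, 8]. Nonexpansive retractions onto $F(T)$ for asymptotically nonexpansive $T$ were obtained by Domínguez Benavides and Lorenzo Ramírez [4]. The equation for $p$ is modelled on Bruck's passage from nonexpansive to sunny nonexpansive retractions [1], and moving a fixed point slightly towards $u$ is familiar from proofs of Reich's theorem [9, 11]. Our contribution is to combine these ideas, through property (3.1), into a direct proof of convergence.

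## 2. Preliminaries

From now on $E$ is uniformly smooth. We use the following textbook facts. The space $E$ is reflexive. Its normalized duality mapping $J$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is single-valued, odd, and norm-to-norm uniformly continuous on bounded sets. The derivative of the convex function $\|\cdot\|^2$ is $2J$.

Fix a *Banach limit* $\mu$, that is, a positive, shift-invariant linear functional on $\ell^\infty$ that extends the ordinary limit. We write $\mu_na_n$ for its value at $\{a_n\}$. By reflexivity, each bounded sequence $\{v_n\}\subset E$ has a *mean* $\bar v=\mu_nv_n\in E$, defined by $\langle\bar v,f\rangle=\mu_n\langle v_n,f\rangle$ for $f\in E^*$. The mean is linear in the sequence and, by separation, lies in every closed convex set containing the sequence.

If $g:E\to\mathbb R$ is convex and bounded on bounded sets, then $g$ is continuous and satisfies Jensen's inequality

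$$g(\mu_nv_n)\le\mu_n\,g(v_n). \tag{2.1}$$

To see this, take a subgradient $f$ of $g$ at $\bar v$ and apply $\mu$ to $g(\bar v)+\langle v_n-\bar v,f\rangle\le g(v_n)$.

The first two lemmas are standard; for the first, compare [14].

**Lemma 2.1.** *Let $s_n,e_n,c\ge0$ and $\beta_n\in[0,1]$, with $\sum\beta_n=\infty$ and $\sum e_n<\infty$. If $s_{n+1}\le(1-\beta_n)s_n+c\beta_n+e_n$ for all large $n$, then $\limsup_ns_n\le c$.*

**Proof.** For large $N$ and $n\ge N$, induction gives $s_{n+1}\le c+s_N\prod_{i=N}^n(1-\beta_i)+\sum_{i=N}^ne_i$. Let $n\to\infty$ and then $N\to\infty$. ∎

**Lemma 2.2.** *Let $\varepsilon>0$. For all sufficiently small $t\in(0,1)$,*

$$\|a+tb\|^2+\|a-tb\|^2\le2\|a\|^2+\varepsilon t\,(\|a\|^2+\|b\|^2)\qquad\text{for all }a,b\in E. \tag{2.2}$$

**Proof.** By homogeneity, assume $\|a\|^2+\|b\|^2=1$. Convexity gives $\|a\pm tb\|^2\le\|a\|^2\pm2t\langle b,J(a\pm tb)\rangle$. So the left side of (2.2) is at most $2\|a\|^2+2t\|J(a+tb)-J(a-tb)\|$. The last norm tends to zero with $t$, uniformly in $a$ and $b$. ∎

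**Lemma 2.3.** *There is $\theta\in(0,1)$ such that every bounded sequence $\{v_n\}\subset E$, with mean $\bar v$, satisfies*

$$\mu_n\|v_n-\bar v\|^2\le\theta\,\mu_m\mu_n\|v_m-v_n\|^2.$$

**Proof.** Fix $t\in(0,1)$ for which (2.2) holds with $\varepsilon=1/4$. After a translation, $\bar v=0$. Put $V=\mu_n\|v_n\|^2$ and $W=\mu_m\mu_n\|v_m-v_n\|^2$. With $a=v_m-v_n$ and $b=v_m+v_n$, inequality (2.2) gives

$$\begin{aligned}&\|(1+t)v_m-(1-t)v_n\|^2+\|(1-t)v_m-(1+t)v_n\|^2\\&\qquad\le2\|v_m-v_n\|^2+t\,(\|v_m\|^2+\|v_n\|^2).\end{aligned}$$

Apply $\mu_n$ and then $\mu_m$. Each term on the left contributes at least $(1+t)^2V$. For the first term, use (2.1) in the index $n$ with $m$ fixed. For the second, use (2.1) in the index $m$ with $g(v)=\mu_n\|(1-t)v-(1+t)v_n\|^2$. Hence $2(1+t)^2V\le2W+2tV$, and we may take $\theta=1/(1+t)$. ∎

## 3. Main Results

In this section $K$ is bounded. Multiplying the norm by a constant, we assume in all proofs that $\operatorname{diam}K\le1$. A *retraction* onto $F(T)$ is a continuous mapping $K\to F(T)$ that fixes every point of $F(T)$.

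**Lemma 3.1.** *Let $T$ be an asymptotically nonexpansive self-mapping of a nonempty bounded closed convex set $K$ in a uniformly smooth Banach space. Then $F(T)\neq\emptyset$, and there is a nonexpansive retraction $R:K\to F(T)$ such that*

$$\limsup_{n\to\infty}\big(\|y_n-Rz\|^2-\|y_n-z\|^2\big)\le0 \tag{3.1}$$

*for every $z\in K$ and every sequence $\{y_n\}\subset K$ with $\|y_n-Ty_n\|\to0$.*

**Proof.** For $w,z\in K$, put

$$Sz=\mu_nT^nz,\qquad r(w,z)=\mu_n\|w-T^nz\|^2.$$

Then $S$ maps $K$ into $K$ and fixes each point of $F(T)$. It is nonexpansive, since $\|Sz-Sw\|\le\mu_n\|T^nz-T^nw\|\le\|z-w\|$. Inequality (2.1) and the shift invariance of $\mu$ give, respectively,

$$\|w-Sz\|^2\le r(w,z),\qquad r(T^mw,z)\le k_m^2\,r(w,z). \tag{3.2}$$

From (3.2), Lemma 2.3 applied to $v_n=T^nz$, and $k_m\to1$, we obtain

$$\begin{aligned}r(Sz,Sz)=\mu_m\|T^mSz-Sz\|^2&\le\mu_m\,r(T^mSz,z)\le r(Sz,z)\\&\le\theta\,\mu_m\,r(T^mz,z)\le\theta\,r(z,z).\end{aligned}$$

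Thus $z_j=S^jz$ satisfies $r(z_j,z_j)\le\theta^j$. By (3.2) again,

$$\|z_j-z_{j+1}\|^2\le\theta^j,\qquad\|Tz_j-z_{j+1}\|^2\le k_1^2\theta^j.$$

So $\{z_j\}$ converges to a fixed point of $T$, which we call $Rz$. As the pointwise limit of the mappings $S^j$, $R$ is nonexpansive and fixes each point of $F(T)$.

To prove (3.1), consider the function

$$g(w)=\limsup_{n\to\infty}\big(\|y_n-w\|^2-\|y_n-z\|^2\big),\qquad w\in E,$$

which is convex and bounded on bounded sets. For fixed $m$,

$$\|y_n-T^my_n\|\le(1+k_1+\dots+k_{m-1})\|y_n-Ty_n\|\to0.$$

Hence, for $w\in K$, we have $\|y_n-T^mw\|\le k_m\|y_n-w\|+o(1)$ as $n\to\infty$, and so $g(T^mw)\le g(w)+k_m^2-1$. Now (2.1) gives $g(Sw)\le g(w)$. By iteration and continuity, $g(Rz)\le g(z)=0$. ∎

**Theorem 3.2.** *Let $T$ be an asymptotically nonexpansive self-mapping, with sequence $\{k_n\}$, of a nonempty bounded closed convex set $K$ in a uniformly smooth Banach space. Let $u,x_1\in K$, and let $\{x_n\}$ be given by* (1.2) *with $\alpha_n,\beta_n\in[0,1]$. Assume that*

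(i) $\alpha_n\to0$, $\beta_n\to0$ *and* $\sum\beta_n=\infty$;

(ii) $\sum(k_n-1)<\infty$;

(iii) $\|T^{n+1}x_n-T^nx_n\|\to0$.

*Then $\{x_n\}$ converges in norm to a point of $F(T)$.*

**Proof.** Since $\|y_n-T^nx_n\|\le\alpha_n$, conditions (i) and (iii) give

$$\|y_n-Ty_n\|\le(1+k_1)\alpha_n+\|T^nx_n-T^{n+1}x_n\|\to0. \tag{3.3}$$

Let $\varepsilon>0$, and fix any $t\in(0,1)$ for which (2.2) holds. With $R$ as in Lemma 3.1, the contraction principle provides a unique $p\in K$ such that

$$p=R\big((1-t)p+tu\big). \tag{3.4}$$

In particular, $p\in F(T)$. Put $a_n=y_n-p$ and $b=u-p$. By (3.3), we may apply (3.1) to $z=p+tb$, for which $Rz=p$. This gives $\|a_n\|^2\le\|a_n-tb\|^2+\varepsilon t$ for all large $n$. For these $n$, (2.2) yields

$$\|a_n+tb\|^2\le\|a_n\|^2+3\varepsilon t.$$

For large $n$ we also have $\beta_n+\beta_n/t\le1$, so that

$$x_{n+1}-p=\Big(1-\beta_n-\frac{\beta_n}{t}\Big)a_n+\frac{\beta_n}{t}(a_n+tb)+\beta_n\cdot0$$

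is a convex combination. Since $\|\cdot\|^2$ is convex and $\|a_n\|\le k_n\|x_n-p\|$, it follows that

$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1-\beta_n)\|a_n\|^2+3\varepsilon\beta_n\\&\le(1-\beta_n)\|x_n-p\|^2+3\varepsilon\beta_n+(k_n^2-1).\end{aligned}$$

The last term is summable by (ii), so Lemma 2.1 gives

$$\limsup_{n\to\infty}\|x_n-p\|^2\le3\varepsilon. \tag{3.5}$$

Therefore $\limsup_{m,n\to\infty}\|x_m-x_n\|\le2\sqrt{3\varepsilon}$. As $\varepsilon$ was arbitrary, $\{x_n\}$ is Cauchy and has a limit $x^*\in K$. Since $\|x_{n+1}-y_n\|\le\beta_n$, also $y_n\to x^*$, and (3.3) shows that $Tx^*=x^*$. ∎

Conditions (1), (2) and (3) imply (i), (ii) and (iii), respectively. This proves Theorem WW in full.

**Remark.** Condition (iii) is necessary for the conclusion: if $x_n\to x^*\in F(T)$, then $\|T^{n+1}x_n-T^nx_n\|\le(k_{n+1}+k_n)\|x_n-x^*\|\to0$. It holds automatically when $\|T^{n+1}x-T^nx\|\to0$ uniformly on $K$.

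We have also not used the relation $k_n-1=o(\beta_n)$, which is inferred in [12] from $\sum(k_n-1)<\infty$ and $\sum\beta_n=\infty$. That inference is not valid in general. For example, take $\beta_n=1/(n+1)$, with $k_n=1+\beta_n$ when $n$ is a square and $k_n=1$ otherwise.

As a supplement, we identify the limit and recover [12, Theorem 3.3]. A retraction $P$ defined on $K$ is *sunny* if $Pv=Pu$ whenever $u\in K$, $s\ge0$ and $v=Pu+s(u-Pu)\in K$. The existence statement below is known (see [10]), and its proof follows the idea of Bruck [1].

**Theorem 3.3.** *Under the hypotheses of Lemma* 3.1, *there is a sunny nonexpansive retraction $P:K\to F(T)$. Under the hypotheses of Theorem* 3.2, *the limit of $\{x_n\}$ is $Pu$.*

**Proof.** For $u\in K$ and $t\in(0,1)$, let $p_t$ solve (3.4) and put $z_t=p_t+t(u-p_t)$. For $q\in F(T)$ we have $\|p_t-q\|=\|Rz_t-Rq\|\le\|z_t-q\|$, and hence

$$t\langle p_t-u,J(z_t-q)\rangle=\langle p_t-q,J(z_t-q)\rangle-\|z_t-q\|^2\le0.$$

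Since $\|z_t-p_t\|\le t$, the uniform continuity of $J$ gives $\langle p_t-u,J(p_t-q)\rangle\le\eta(t)$, where $\eta(t)\to0$ as $t\to0$ and $\eta$ does not depend on $q$. Adding two such inequalities, we get $\|p_t-p_s\|^2\le\eta(t)+\eta(s)$. So $Pu=\lim_{t\to0}p_t$ exists in the closed set $F(T)$, and

$$\langle Pu-u,J(Pu-q)\rangle\le0,\qquad u\in K,\ q\in F(T). \tag{3.6}$$

Taking $q=u$ shows that $P$ fixes each point of $F(T)$. Adding two instances of (3.6) gives $\|Pu-Pv\|^2\le\langle u-v,J(Pu-Pv)\rangle$, so $P$ is nonexpansive. If $v=Pu+s(u-Pu)\in K$ with $s\ge0$, then

$$\|Pv-Pu\|^2=\langle Pv-v,J(Pv-Pu)\rangle+s\langle Pu-u,J(Pu-Pv)\rangle\le0,$$

so $P$ is sunny. Finally, for each $\varepsilon>0$, (3.5) shows that $\|x^*-p_t\|^2\le3\varepsilon$ for all sufficiently small $t$. Hence $x^*=Pu$. ∎
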